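# When Experiments Must Meet: Patient Learning and Player-Compatible Equilibrium in Participation Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a participation game, each player either takes an uninformative outside option or enters and sees which of her partners entered. Link formation is the leading case. We study steady states of Bayesian learning by agents with expected lifetime $T$ and planning horizon $H$. Priors are comparable to Beta distributions and may differ across players. Every player can gain from entering, and a single partner suffices if entering alone pays zero. For almost all payoffs, every limit of steady states is a player-compatible equilibrium, and hence trembling-hand perfect, provided $H\log H/T\to\infty$. This rate cannot be weakened. When $H/T$ stays bounded away from zero, again for almost all payoffs, the limits of steady states are exactly the limit solutions of one equation that does not involve the priors.

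## 1 Introduction

Trembling-hand perfection (Selten, 1975) asks each player to best reply to the rare deviations of the others, without saying where the deviations come from. Fudenberg and He (2021) propose that they are the experiments of inexperienced agents. Their *player-compatible equilibrium* (PCE) requires a player with more reason to try a strategy to tremble onto it more often. They derive this ranking from rational learning when the two players have matching priors and equivalent learning problems. They do not show that learning leads to PCE, and they note that the concept contains restrictions they have not derived.

The main missing step is that anyone responds to the trembles. In their link-formation game, suppose almost everybody is inactive. An agent then sees someone else's experiment only if she is experimenting at the same moment. Her stake in the choice vanishes with the trembles, so a vanishing regret bound says nothing about what she does. How long she experiments depends on how often her partners do, and the same is true of them.

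This paper solves that problem for *participation games*. In these simultaneous-move games, each player chooses between a safe, uninformative option and entering. The network of partners is arbitrary and payoffs need not be additive. We assume that every player can gain from entering, with a single partner sufficing if entering alone pays zero. We also assume that prior densities are within constant factors of products of Beta densities. Write $T$ for an agent's expected lifetime and $H\le T$ for her planning horizon. There are three main conclusions.

First, learning implies PCE. For almost all payoffs, if $H\log H/T\to\infty$, every limit of steady states is a PCE (Theorem 2). This includes mixed limits. The players need not share priors or face equivalent learning problems.

Second, we identify exactly which equilibria arise. Let $x_i$ be the probability that player $i$ enters. Let $K_i(x)$ be the least Kullback–Leibler divergence from her partners' play to play that makes entry worthwhile. For almost all payoffs, if $T\to\infty$ with $H/T$ bounded away from zero, the set of steady states converges to the set of limit solutions of
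$$x_i=\frac{\log\big(1+TK_i(x)\big)}{TK_i(x)}\qquad\text{for all } i$$
(Theorem 3). This set does not depend on the priors, and it can be strictly smaller than the set of PCE.

Third, the patience requirement is sharp. If $H\to\infty$ while $H\log H/T$ stays bounded, there are priors and an open set of games for which learning sustains outcomes that are not even perfect (Theorem 4). In the link-formation game with common priors, PCE's prediction that all links form holds if $H/\sqrt T\to\infty$. It fails for suitable priors if $H\le T^\theta$ with $\theta<1/2$. In particular, it can fail under the customary order of limits, in which lifetimes grow first.

These results rest on a formula for how long a Bayesian agent experiments when the events she needs to observe are themselves vanishingly rare (Theorem 1).

### 1.1 Related Work

#### 1.1.1 Tremble-Based Refinements

Proper equilibrium (Myerson, 1978) ranks a player's trembles by their costs, and PCE ranks some trembles across players. The equation above assigns a size to each tremble onto entry. It resembles quantal response equilibrium (McKelvey and Palfrey, 1995), except that statistical distance replaces payoff loss. Our genericity arguments follow Blume and Zame (1994) in using tame geometry, and Kohlberg and Mertens (1986) in treating equilibria as a graph over payoff perturbations.

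#### 1.1.2 The Learning Foundations of Equilibrium

The learning model is that of Fudenberg and Levine (1993), with the geometric lifetimes of Fudenberg and He (2018). Fudenberg and Levine (2006) and Clark, Fudenberg, and He (2022) show that refinements can fail when lifetimes grow before patience. One example in the latter paper already turns on how rarely two experiments coincide. Fudenberg and He (2026a) obtain Nash equilibrium at all relative rates, for the class of priors used here.

The closest work is Fudenberg and He (2026b). For *balanced* limits, where $H/T$ is bounded away from zero, they obtain subgame-perfect outcomes in a class of perfect-information games and characterize the outcomes of generic signaling games. In their characterization, a sender tries a strictly unprofitable signal about $(\log H)/K$ times, where $K$ is a divergence, and receivers observe these trials whatever they do. They also show that subgame perfection can fail when $T$ is a large multiple of $H\log H$. The idea that divergences select equilibria is thus theirs, and the underlying bandit asymptotics go back to Lai and Robbins (1985) and Chang and Lai (1987).

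When payoff gaps stay bounded away from zero, our Theorem 1 is a version of those results. The new case is the one in which gaps and divergences vanish, because the agents who must respond to experiments are experimenters too. Trembles can then be of order $\sqrt{(\log T)/T}$ rather than $(\log T)/T$. This case is what yields strategic-form perfection in games where subgame perfection and sequential equilibrium exclude nothing. Fudenberg, He, and Imhof (2017) study posteriors about rare events for a passive observer.

## 2 Participation Games and Divergence Equilibrium

### 2.1 Participation Games

Players $i=1,\dots,I$ simultaneously choose **In** or **Out**. Player $i$ has a nonempty set $N_i$ of *partners* among the other players. The partner relation need not be symmetric. Out pays 0 and reveals nothing. In reveals the set $S\subseteq N_i$ of partners who entered, and pays
$$u_i(S)=\sum_{J\in\mathcal J_i,\ J\subseteq S}v_{iJ}.$$
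Here $\mathcal J_i$ is a fixed family of subsets of $N_i$ that contains every singleton.

Player $i$ is *stand-alone* if $\varnothing\in\mathcal J_i$. Otherwise she is *dependent*, and earns zero when she enters alone. Taking $\mathcal J_i$ to be all subsets allows any payoff function. Taking only the singletons gives *additive* payoffs, with a value $v_{ij}:=v_{i\{j\}}$ for each link.

Throughout, the payoff vector $v$ lies in the open set $\mathcal V$ defined by the following assumption.

**Assumption 1.** (i) Each stand-alone player has $u_i(S)>0$ for some $S$, and each dependent player has $v_{ij}>0$ for some $j$. (ii) $u_i(S)\ne0$ unless $i$ is dependent and $S=\varnothing$.

"Almost all payoffs" means all $v$ outside a Lebesgue-null subset of $\mathcal V$, with the sets $N_i$ and $\mathcal J_i$ held fixed. A dependent player is indifferent whenever none of her partners enters, so refinements have bite even for generic $v$.

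A strategy profile is a vector $x\in[0,1]^I$ of entry probabilities. Let $U_i(x)$ be $i$'s expected payoff from In, and define
$$s_i(x)=\begin{cases}\sum_{j\in N_i}x_j&\text{if $i$ is dependent,}\\ 1&\text{if $i$ is stand-alone,}\end{cases}\qquad f_i(x)=\frac{U_i(x)}{s_i(x)}.$$
For a dependent player, $f_i$ is the payoff per encounter. It remains informative when encounters are rare.

### 2.2 Player Compatibility

A *tremble profile* $\epsilon$ gives each strategy of each player a positive minimum probability. An *$\epsilon$-equilibrium* is a Nash equilibrium subject to these minimums. A *perfect equilibrium* is a limit of $\epsilon$-equilibria as $\epsilon\to0$.

Let $a$ and $a'$ be strategies of different players $i$ and $j$. Fudenberg and He (2021) write $a\succsim a'$ when the following holds: if $a'$ is a best reply to a totally mixed correlated profile, then $a$ is the unique best reply to every such profile with the same marginal on the players other than $i$ and $j$. A *PCE* is a limit of $\epsilon$-equilibria, with $\epsilon\to0$, in which $\epsilon(a)\ge\epsilon(a')$ whenever $a\succsim a'$.

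We can work with a simpler relation that ranks more pairs.

**Definition 1.** Write $a\succ a'$ if $a$ is its owner's unique best reply at every $x\in(0,1)^I$ at which $a'$ is a best reply for its owner. A *strong PCE* is defined like a PCE, with $\succ$ in place of $\succsim$.

The relation $\succ$ is transitive and is implied by $\succsim$. So every strong PCE is a PCE, and every PCE is perfect.

### 2.3 Divergence Equilibrium

Let $\mathrm{kl}(p,q)=p\log\frac pq+(1-p)\log\frac{1-p}{1-q}$, and set
$$D_i(x\|y)=\sum_{j\in N_i}\mathrm{kl}(x_j,y_j),\qquad K_i(x)=\min\{D_i(x\|y):y\in[0,1]^{N_i},\ U_i(y)\ge0\}.$$
Thus $K_i(x)$ is the rate at which an entrant accumulates evidence against entering. It is zero exactly when In is a best reply. Let $\Psi(t)=\log(1+t)/t$ with $\Psi(0)=1$. This function is continuous and decreasing.

**Definition 2.** A *divergence equilibrium* is a limit, along some sequence $T\to\infty$, of solutions of
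$$x_i=\Psi\big(TK_i(x)\big),\qquad i=1,\dots,I.\tag{1}$$

Like PCE, this concept is unaffected by rescaling any player's utility.

## 3 Examples

### 3.1 The Link-Formation Game

**Example 1** (Fudenberg and He, 2021). There are two sides, North and South. Each has a low-cost player (type 1) and a high-cost player (type 2). A player's partners are the two players on the other side. Payoffs are additive, with the following link values.

| Version | Own type | Link to type 1 | Link to type 2 |
|---|---|---|---|
| Anti-monotonic | 1 | $16$ | $-4$ |
| Anti-monotonic | 2 | $11$ | $-9$ |
| Co-monotonic | 1 | $-4$ | $16$ |
| Co-monotonic | 2 | $-9$ | $11$ |

"All Out" is perfect in both versions. It is a PCE only in the co-monotonic version. In the anti-monotonic version, the unique PCE outcome is that all links form. ◆

### 3.2 Pioneers and Followers

**Example 2.** Players 1 and 2 are stand-alone "pioneers," and each is the other's only partner. Players 3 and 4 are dependent "followers" whose partners are the pioneers. Payoffs are
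$$U_1=-1+2x_2,\qquad U_2=-1+2x_1,\qquad U_3=2x_1-x_2,\qquad U_4=2x_2-x_1.$$
When the pioneers stay out, any behavior of the followers is consistent with Nash equilibrium. But $U_3+U_4>0$ at every totally mixed profile, so in a perfect equilibrium at least one follower enters for sure. The same is true for all nearby payoffs. ◆

## 4 Learning and the Rate of Experimentation

There is a unit mass of agents in each player role, randomly matched every period. An agent survives each period with probability $\gamma\in(0,1)$ and is otherwise replaced by a newcomer. She discounts by $\delta\in(0,1]$. Her expected lifetime and planning horizon are
$$T=\frac1{1-\gamma},\qquad H=\frac1{1-\delta\gamma}.$$
She believes that her partners enter independently with fixed, unknown probabilities, and she updates by Bayes' rule.

**Definition 3.** A prior on $[0,1]^{N_i}$ is *regular* if it has a density $g_i$ whose ratio to some product of Beta densities is bounded above and away from zero.

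Regular priors may be correlated across partners and may differ across roles.

For each $(\delta,\gamma)$ and each role, fix a deterministic optimal policy that depends only on the current posterior. Since Out reveals nothing, the agent enters for her first $\tau_i\in\{0,1,\dots,\infty\}$ periods and then stays out. Against aggregate play $x$, the share of population $i$ that enters is
$$R_i(x)=(1-\gamma)\sum_{n\ge0}\gamma^n\,\mathbb P_x(\tau_i>n)=\mathbb E_x[1-\gamma^{\tau_i}].$$
A *steady state* is a fixed point of $R$. One exists because $R$ is continuous.

We consider sequences $(\delta_k,\gamma_k)$ with the game and priors held fixed, and often suppress the index $k$. We write $\sim$ when a ratio tends to one.

**Theorem 1.** *Fix $v\in\mathcal V$ and a player $i$ with a regular prior.*

*(a) There is $c>0$ such that, for all large $H$, we have $R_i(x)\ge c(\log H)/T$ for every $x$.*

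*Now let $H_k\to\infty$, and let the profiles $x^k$ satisfy $H_ks_i(x^k)\to\infty$.*

*(b) If $\limsup f_i(x^k)<0$, then $K_i(x^k)/s_i(x^k)$ is eventually bounded above and away from zero, and*
$$R_i(x^k)\sim\frac{\log\big(H_kK_i(x^k)\big)}{T_kK_i(x^k)}\longrightarrow0.$$

*(c) If $\liminf f_i(x^k)>0$, then $R_i(x^k)\to1$.*

All proofs are in the Appendix. For a dependent player, the hypothesis $Hs_i\to\infty$ says only that she would have many encounters if she entered throughout her horizon. Her partners' entry rates may vanish, and may do so at different speeds.

To see where the formula comes from, note that after $n$ trials the posterior probability that entry is profitable is roughly $e^{-nK}$. If it is profitable, it is worth about $Hs_i$, which is of the same order as $HK$. Learning more costs a bounded amount per encounter, however long the wait between encounters. So the agent stops when $HKe^{-nK}$ is about one.

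## 5 Which Equilibria Learning Selects

### 5.1 Learning Implies PCE

**Theorem 2.** *For almost all $v\in\mathcal V$ the following holds. For any regular priors and any sequence with $H\log H/T\to\infty$, every accumulation point of steady states is a strong PCE. In particular, it is a PCE and is trembling-hand perfect.*

By Theorem 1(a), everyone enters at a rate of order at least $(\log H)/T$. The patience condition makes these rates detectable within one horizon, so parts (b) and (c) apply. Moreover, $\mathrm{In}_i\succ\mathrm{In}_j$ implies $K_i\le K_j$ when entry is unprofitable for $j$, so part (b) ranks the trembles whatever the priors are. Steady states are therefore close to constrained equilibria of nearby games. Genericity transfers this conclusion to the game itself.

Fudenberg and He (2021) use correlated profiles in defining $\succsim$ because optimal stopping generates correlation at a fixed level of patience. In the limits covered by Theorem 2, independent profiles suffice.

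### 5.2 An Exact Characterization

Following Fudenberg and He (2026b), call a sequence *balanced* if $T\to\infty$ and $H/T$ is bounded away from zero. Examples are $\delta=\gamma\to1$, and $\delta=1$ with $\gamma\to1$.

**Theorem 3.** *For almost all $v\in\mathcal V$ the following holds. For any regular priors and any balanced sequence, the set of steady states converges in the Hausdorff metric to the set of divergence equilibria.*

So, generically, every divergence equilibrium is approached along the whole sequence and under every profile of regular priors, and nothing else is approached. It follows that for almost all payoffs, divergence equilibria exist and are PCE. Not every PCE is selected.

**Proposition 1.** *For all payoffs near those of Example 2, (Out, Out, In, Out) is a strong PCE. It is not an accumulation point of steady states for any regular priors and any sequence with $H\log H/T\to\infty$.*

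Compatibility does not rank the two pioneers, so PCE lets one of them tremble much more than the other. Learning makes them tremble about equally often, and then both followers enter.

## 6 How Much Patience Is Needed

The rate in Theorem 2 is the weakest possible.

**Theorem 4.** *For all payoffs near those of Example 2, there are independent Beta priors with the following property. Along any sequence with $H\to\infty$ and $H\log H/T$ bounded, some accumulation point of steady states is not trembling-hand perfect.*

With shorter horizons, inactivity can persist in a wide class of games.

**Proposition 2.** *Let $v\in\mathcal V$. Suppose every player has additive payoffs and some partner with $v_{ij}<0$. For each $\theta\in(0,1/2)$ there are independent Beta priors such that, whenever $T\to\infty$ and $H\le T^\theta$, some steady states converge to "all Out."*

This covers $\gamma\to1$ at any fixed $\delta<1$. So "all Out" is patiently stable under these priors, whether or not it is perfect.

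We can now assess the predictions of PCE for link formation. The next result concerns the exact payoffs of Example 1 and needs no genericity.

**Proposition 3.** *Let priors be regular. In the anti-monotonic version of Example 1:*

*(a) If $H\log H/T\to\infty$, all steady states converge to "all In."*

*(b) If the two players on each side have a common prior, $H^2/T\to\infty$ suffices for this conclusion.*

*(c) For each $\theta\in(0,1/2)$ there are common priors under which some steady states converge to "all Out" whenever $T\to\infty$ and $H\le T^\theta$.*

*In the co-monotonic version:*

*(d) Suppose the sequence is balanced and players of the same type have the same prior and policy. Then there are steady states in which every entry probability is of order $\sqrt{(\log T)/T}$. Every accumulation point $r$ of the share of type 1 among entrants lies in $[0.85,0.95]$ and solves*
$$\frac r{1-r}=\frac{\mathrm{kl}(r,0.55)}{\mathrm{kl}(r,0.8)}.$$

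Numerically, $r\approx0.90$. Where PCE says only that low-cost players tremble at least as often as high-cost players, in these steady states they tremble about 8.6 times as often.

## 7 Concluding Discussion

In generic participation games, sufficiently patient learning supplies both parts of PCE: the ranking of the trembles and the best replies to them. Under balance it also determines the selected equilibria exactly. The required patience is measured relative to lifetime. Longer lives dilute the experiments of the young, so an agent must be willing to wait longer to meet one.

The results concern steady states, and do not address their dynamic stability. They do not cover players with several risky strategies, players who learn while staying out, or dependent players who can gain only when several partners enter together. When $H\log H/T\to\infty$ but $H/T\to0$, we obtain PCE but no exact characterization.

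# Appendix

For $\eta\in\mathbb R^I$, the *shifted* payoff vector $v+\eta$ adds $\eta_i$ to $v_{i\varnothing}$ if $i$ is stand-alone, and to every $v_{ij}$ if $i$ is dependent. This replaces $U_i$ by $U_i+\eta_is_i$ and $f_i$ by $f_i+\eta_i$. We write $|\cdot|$ for the $\ell^1$ norm. The letters $c$ and $C$ denote positive constants that may change from line to line, but do not depend on $k$, $\delta$, $\gamma$ or the number of observations.

## A The Individual Learning Problem

In this section we fix a player, drop her index, and view profiles as points of $[0,1]^d$, where $d=|N|$. Let $A=\max|u|$. Then
$$|U(y)|\le As(y),\qquad \mathbb E_yu^2\le A^2s(y),\qquad |U(y)-U(y')|\le2A|y-y'|.\tag{2}$$

### A.1 Rescaling

For $\sigma>0$, define on $\Omega_\sigma=[0,1/\sigma]^d$
$$U_\sigma(z)=U(\sigma z)/\sigma,\qquad D_\sigma(q\|z)=D(\sigma q\|\sigma z)/\sigma.$$
For a stand-alone player we use only $\sigma=1$. For a dependent player we also use the limits as $\sigma\to0$, defined on $\Omega_0=[0,\infty)^d$:
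$$U_0(z)=\sum_jv_jz_j,\qquad D_0(q\|z)=\sum_j\Big(q_j\log\frac{q_j}{z_j}-q_j+z_j\Big).$$

The function $U_\sigma(z)$ is continuous in $(\sigma,z)$. The function $D_\sigma(q\|z)$ is convex in $z$ and lower semicontinuous in $(\sigma,q,z)$. It is continuous wherever $z$ is interior to $\Omega_\sigma$. Since divergence dominates squared Hellinger distance,
$$D_\sigma(q\|z)\ge\sum_j(\sqrt{q_j}-\sqrt{z_j})^2\ge\max\Big\{\frac{|z|}2-|q|,\ \frac{|q-z|^2}{2|q|+2|z|}\Big\}.\tag{3}$$
Put $\kappa(\sigma,q)=\min\{D_\sigma(q\|z):z\in\Omega_\sigma,\ U_\sigma(z)\ge0\}$, so that $K(x)=\sigma\kappa(\sigma,x/\sigma)$ for $\sigma>0$.

**Lemma 1.** *Suppose $U_\sigma(q)<0$.*

*(i) $\kappa(\sigma,q)$ is positive and finite. It equals the infimum of $D_\sigma(q\|z)$ over interior $z$ with $U_\sigma(z)>0$.*

*(ii) $\kappa$ is jointly continuous in $\sigma$, $q$ and the payoffs at this point.*

*(iii) After any positive shift, some interior $z$ has a positive shifted value of $U_\sigma$ and satisfies $D_\sigma(q\|z)<\kappa(\sigma,q)$, where $\kappa$ refers to the unshifted payoffs.*

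*Separately, (iv) for any fixed $x$ with $s(x)>0$, $K(x)$ is continuous in $v\in\mathcal V$.*

*Proof.* (i) Assumption 1(i) gives an interior point with $U_\sigma>0$, so $\kappa$ is finite. By (3) and lower semicontinuity there is a minimizer $z^*$. Since $z^*\neq q$, we have $\kappa>0$.

We first perturb $z^*$ to make $U_\sigma$ positive. If $\sigma=0$, slightly raise a coordinate with $v_j>0$. If $\sigma>0$, let $F$ be the face of $\Omega_\sigma$ whose relative interior contains $z^*$. Finiteness of the divergence forces $q\in F$, so $U_\sigma$ is not constant on $F$. It is multilinear, hence harmonic, so it has no local maximum in the relative interior of $F$. Thus nearby points of $F$ have $U_\sigma>0$. In both cases the divergence changes arbitrarily little. Finally, move slightly toward an interior point. By convexity this raises the divergence arbitrarily little.

(ii) Upper semicontinuity follows from (i). For lower semicontinuity, minimizers along a convergent sequence of parameters are bounded by (3), and their accumulation points are feasible in the limit.

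(iii) For a dependent player $q\neq0$, so $z^*\ne0$. Hence for either kind of player the shifted payoff at $z^*$ is positive. Moving slightly toward $q$ keeps it positive and, by convexity, strictly lowers the divergence. Then move into the interior as in (i).

(iv) Use (ii) if $U(x)<0$. The claim is immediate if $U(x)>0$. If $U(x)=0$, Assumption 1(ii) implies that $U$ is not constant on the face whose relative interior contains $x$. As in (i), there are points $y$ with $U(y)>0$ and $D(x\|y)$ arbitrarily small. Each of them remains feasible for nearby payoffs. ∎

Let the prior be comparable to $\prod_jy_j^{\alpha_j-1}(1-y_j)^{\beta_j-1}$, and put $\bar\alpha=\sum_j\alpha_j$. A *box* is a product of nondegenerate compact intervals. Changing variables gives, for $0<t\le d$,
$$\int(1+|y|/t)^2e^{-|y|/(2t)}g(y)\,dy\le Ct^{\bar\alpha},\qquad\int_{tQ}g(y)\,dy\ge ct^{\bar\alpha}.\tag{4}$$
The second bound holds for a fixed box $Q\subset(0,\infty)^d$, as long as the coordinates of points of $tQ$ stay bounded away from 1.

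### A.2 When to Continue and When to Stop

For a plan that enters for $\tau\ge1$ periods, where $\tau$ is a stopping time, let $W(y)=\mathbb E_y\sum_{t=0}^{\tau-1}(\delta\gamma)^t$. Its value at posterior $\mu$ is $\int UW\,d\mu$. The agent enters if some such plan has positive value, and stays out if all have negative value.

**Lemma 2.** *For each $\eta>0$ there is $C_\eta$ such that the agent enters whenever $H\int_{\{f\ge\eta\}}U\,d\mu>C_\eta$.*

*Proof.* Let $\lambda=\min\{1/A,\eta/A^2\}$ and $L=(\log2)/\lambda$. Consider the plan that enters until the undiscounted cumulative payoff is at most $-L$. The discounted payoff is a weighted average of cumulative payoffs, so it is at least $-L-A$ on every path.

If $f(y)\ge\eta$, then (2) gives
$$\mathbb E_ye^{-\lambda u}\le1-\lambda U(y)+\lambda^2A^2s(y)\le1.$$
By the maximal inequality for nonnegative supermartingales, the plan stops with probability at most $e^{-\lambda L}=1/2$. So $W(y)\ge H/2$ for these $y$, and the plan is worth at least $\frac H2\int_{\{f\ge\eta\}}U\,d\mu-L-A$. ∎

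**Lemma 3.** *Suppose $U<0$ and $|y|\le b$ on a set $E$. The agent stays out whenever*
$$\int U^+(y)\big(1+H(|y|+b)\big)\,d\mu<\int_E|U|\,d\mu.$$

*Proof.* Fix a plan and two parameters $y,y'$. Couple their observations, independently across periods, so that they differ in each period with probability at most $|y-y'|$. The two runs of the plan coincide until the first difference. The probability that this occurs in period $t$, while the plan is still entering, is at most $\mathbb P_y(\tau>t)|y-y'|$. In that event the $y'$-run gains at most $(\delta\gamma)^tH$ discounted periods. Summing over $t$,
$$W(y')\le(1+H|y-y'|)\,W(y).$$
Let $w=\inf_EW\ge1$. Then $W(y')\le(1+H(|y'|+b))w$ for every $y'$. So the value of the plan is at most $w$ times the left side of the hypothesis minus $w$ times the right side, which is negative. ∎

**Lemma 4.** *(i) With the prior held fixed, a positive shift of the player's payoffs weakly raises $R(x)$ for every $x$.*

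*(ii) A dependent agent who has seen no partner enter in $n$ periods enters again if $n+1\le cH$.*

*Proof.* (i) If the original policy enters at a posterior, its continuation plan has nonnegative value there. That plan has positive value after the shift. So $\tau$ weakly rises on every path.

(ii) By Assumption 1(i) there are $\eta>0$ and a box $Q\subset(0,1/2)^d$ such that $f\ge\eta$ on $tQ$ for all $t\in(0,1]$. Take $t=1/(n+1)$. The likelihood is $\prod_j(1-y_j)^n$, and (4) gives
$$\int\prod_j(1-y_j)^ng(y)\,dy\le C(n+1)^{-\bar\alpha}.\tag{5}$$
On $tQ$ the likelihood is at least $2^{-d}$ and $U\ge ct$. By (4) and (5), the posterior probability of $tQ$ is at least $c$. Apply Lemma 2. ∎

### A.3 Proof of Theorem 1

Let $\mu_n$ be the posterior and $p_n$ the vector of empirical entry frequencies that the agent would have after entering $n$ times.

For (a), fix an interior box $Q$ on which $U>0$. Under any $y\in Q$, each observation has probability at least some $\varepsilon>0$. So $\mu_n(Q)\ge c\varepsilon^n$ after every history. Lemma 2 gives $\tau\ge c\log H$ for large $H$. The claim follows because $1-\gamma^m\ge m/(2T)$ for $m\le T$.

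For (b) and (c), write $x=x^k$, $s=s(x^k)$ and $\ell=\log(Hs)\to\infty$. It suffices to treat subsequences along which $s\to\sigma$ and $x/s\to q$. Then $f(x)\to U_\sigma(q)$.

**Step 1.** *If $z$ is interior to $\Omega_\sigma$, $U_\sigma(z)>0$ and $M>D_\sigma(q\|z)$, then $\mathbb P_x(\tau>\ell/(Ms))\to1$.*

Choose $M'<M$ and an interior box $Q$ around $z$ on which $U_\sigma>0$ and $D_\sigma(q\|\cdot)<M'$. For large $k$, every $y\in sQ$ satisfies $D(x\|y)\le M's$, $U(y)\ge cs$ and $f(y)\ge c$.

Fix $\rho\in(0,1)$. Let $n_0=0$ if $\sigma>0$, and $n_0=\lfloor\rho/s\rfloor$ if $\sigma=0$. With probability at least $1-\rho$, no partner enters in the first $n_0$ periods. Condition on this event. Since $n_0=o(H)$, Lemma 4(ii) shows that the agent enters throughout those periods. By (4) and (5), $\mu_{n_0}(sQ)\ge c_\rho>0$.

For $n\ge n_0$, let $\Lambda_n(y)$ be the likelihood ratio of $y$ to $x$ for observations $n_0+1,\dots,n$. Then
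$$\mu_n(sQ)=\frac{\int_{sQ}\Lambda_n\,d\mu_{n_0}}{\int\Lambda_n\,d\mu_{n_0}}.$$
The denominator is a nonnegative supermartingale starting at 1. With probability at least $1-\rho$, it never exceeds $1/\rho$. By Jensen's inequality the numerator is at least $c_\rho e^{Y_n}$, where $Y_n$ is the average of $\log\Lambda_n$ under $\mu_{n_0}(\cdot\mid sQ)$.

The process $Y_n$ is a random walk whose steps have mean at least $-M's$. Their variance is at most
$$\sup_{y\in sQ}\sum_jx_j(1-x_j)\log^2\frac{y_j(1-x_j)}{x_j(1-y_j)}\le Cs.$$
This bound holds because $x_j\le s$, the ratios $y_j/s$ lie in a compact subset of $(0,\infty)$, $y_j\le1-c$, and $t\log^2t$ is bounded on $[0,1]$.

By Kolmogorov's inequality, with probability tending to one, $Y_n\ge-(M'/M)\ell-\ell^{2/3}$ for all $n_0\le n\le\ell/(Ms)$. On these events,
$$H\int_{sQ}U\,d\mu_n\ge c\rho c_\rho\exp\big((1-M'/M)\ell-\ell^{2/3}\big)\to\infty,$$
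so the agent keeps entering by Lemma 2. Since $\rho$ is arbitrary, Step 1 follows.

**Step 2.** *Fix an interior box $Q$ and constants $m_2>m_1>0$. Suppose $n\ge1/s$ and $|p_n-x|\le s$. Suppose also that $D(p_n\|\cdot)\le m_1s$ on $sQ$ and $D(p_n\|\cdot)\ge m_2s$ on a set $\Gamma$. Then, for large $k$,*
$$\int_\Gamma(1+|y|/s)^2\,d\mu_n\le Ce^{-(m_2-m_1)ns}\mu_n(sQ).\tag{6}$$

The posterior density is proportional to $g(y)e^{-nD(p_n\|y)}$. Since $|p_n|\le(d+1)s$, (3) gives, on $\Gamma$,
$$e^{-nD(p_n\|y)}\le e^{-(ns-1)m_2}e^{-D(p_n\|y)/s}\le Ce^{-m_2ns}e^{-|y|/(2s)}.$$
On $sQ$ the same factor is at least $e^{-m_1ns}$. Apply both parts of (4) with $t=s$. The powers $s^{\bar\alpha}$ cancel, giving (6).

**Step 3: part (b).** Here $U_\sigma(q)<0$. Let $\kappa=\kappa(\sigma,q)$. Lemma 1 gives $K(x)/s\to\kappa\in(0,\infty)$, so $\log(HK(x))=\ell+O(1)$. Also $\ell/(sT)\le\ell e^{-\ell}\to0$. By Lemma 1(i), Step 1 applies to every $M>\kappa$. Hence
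$$R(x)\ge(1-o(1))\frac{\ell}{\kappa sT}.$$

For the upper bound, fix $\varepsilon\in(0,\kappa/2)$. Choose an interior box $Q$ near $q$ on which $U_\sigma<0$ and $D_\sigma(q\|\cdot)<\varepsilon$. By continuity there is $r\in(0,1)$ such that, for large $k$, the inequality $|p-x|\le rs$ implies $D(p\|\cdot)\le\varepsilon s$ on $sQ$ and $K(p)\ge(\kappa-\varepsilon)s$.

We apply Lemma 3 with $E=sQ$ and $b=Cs$. On $E$ we have $|U|\ge cs$, and everywhere (2) gives
$$U^+(y)\big(1+H(|y|+b)\big)\le Cs\cdot Hs\cdot(1+|y|/s)^2.$$
Use (6) with $\Gamma=\{U\ge0\}$. It shows that the agent stays out if $|p_n-x|\le rs$ and
$$n\ge n_1:=\frac{\ell+C}{(\kappa-2\varepsilon)s}.$$
For $n\ge n_1$, Bernstein's inequality therefore gives
$$\mathbb P_x(\tau>n)\le\mathbb P_x(|p_n-x|>rs)\le2de^{-cns}.$$
Summing over $n$, we get $\mathbb E_x\tau\le n_1+O(1/s)$. Since $R(x)\le\mathbb E_x\tau/T$ and $\varepsilon$ is arbitrary, (b) follows.

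**Step 4: part (c).** Here $U_\sigma(q)>0$. Step 1, with $z$ near $q$ and $M=1$, gives $\tau>\ell/s$ with probability tending to one.

By (2) there is $r'\in(0,1)$ such that, for large $k$, $U\ge cs$ and $f\ge c$ on $G=\{y:|y-x|\le r's\}$. By (3) there is $m_2>0$ such that $D(p\|y)\ge m_2s$ whenever $|p-x|\le r's/2$ and $y\notin G$. Choose an interior box $Q$ near $q$ and $r\in(0,r'/2]$ such that, for large $k$, $|p-x|\le rs$ implies $D(p\|\cdot)\le m_2s/2$ on $sQ$.

For large $k$, (6) now gives $\mu_n(G)\ge1/2$ whenever $n\ge\ell/s$ and $|p_n-x|\le rs$. The agent then enters, by Lemma 2 and $Hs\to\infty$. Doob's inequality for the reverse martingale $p_n$ gives
$$\mathbb P_x\Big(\sup_{n\ge\ell/s}|p_n-x|>rs\Big)\le C/\ell.$$
So $\mathbb P_x(\tau=\infty)\to1$, and $R(x)\to1$. ∎

## B Equilibrium Selection

### B.1 A Generic Dichotomy

Call a set *definable* if it is first-order definable in the ordered real field with the exponential function. This structure is o-minimal (Wilkie, 1996). We use two consequences (van den Dries, 1998, Chapters 3 and 6).

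- *Definable choice.* A definable correspondence has a definable selection on the set where it is nonempty.
- *Cell decomposition.* Given finitely many definable subsets of $\mathbb R^{m+1}$ and a definable function on one of them, there is a finite partition into cells that respects the subsets and makes the function continuous on each cell of its domain. The cells are graphs of, or bands between, continuous functions (or $\pm\infty$) on the cells of a partition of $\mathbb R^m$. Cells that are not open are null.

**Lemma 5.** *Let $X\subseteq\mathcal V\times(0,1)\times[0,1]^I$ be definable. Almost every $v\in\mathcal V$ has a neighborhood $V$ and a number $t_0>0$ for which one of the following holds.*

*(E) No $(v',t,x)\in X$ has $v'\in V$ and $t<t_0$.*

*(S) There is a continuous map $\xi$ on $V\times(0,t_0)$ with $(v',t,\xi(v',t))\in X$ throughout.*

*Proof.* Let $Y$ be the projection of $X$ on the coordinates $(v,t)$, and take a definable selection $\xi$ on $Y$. Take a cell decomposition that respects $Y$ and $\{t=0\}$ and makes $\xi$ continuous on each cell of $Y$. Almost every $v$ lies in an open cell of the payoff space. Over that cell, the band just above $t=0$ has the form $\{0<t<h(v')\}$, with $h$ continuous and positive, or infinite. This band is either disjoint from $Y$ or contained in it. ∎

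We apply the lemma to countably many sets that do not depend on the priors or on $(\delta_k,\gamma_k)$, and discard the union of the exceptional null sets. A *rational ball* is an open ball with rational center and radius.

We also use the following consequence of (2):
$$\text{if }y_j^k/x_j^k\to1\text{ for all }j,\text{ then }f_i(y^k)-f_i(x^k)\to0.\tag{7}$$

### B.2 Proof of Theorem 2

For each pair of strategies, the set of $v$ at which $a\succ a'$ is semialgebraic, so its boundary is null. We may therefore assume that $\succ$ is constant near $v$.

For each binary relation on strategies and each rational ball $B$, consider the set of $(v',t,x)$ such that $x\in B$ is an $\epsilon$-equilibrium of $v'$ for some $\epsilon\le t$ that respects the relation. This set is semialgebraic. We may assume that Lemma 5 applies to all these sets at $v$.

Let steady states $x^k$ converge to $x^*$. The rate condition implies $H\to\infty$, and with Theorem 1(a) it implies $Hs_i(x^k)\to\infty$ for every $i$. Pass to a subsequence with $f_i(x^k)\to\varphi_i$ for all $i$. By Theorem 1, $x_i^*=1$ if $\varphi_i>0$, and $x_i^*=0$ if $\varphi_i<0$. Call a strategy *used* if it has positive probability under $x^*$.

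Let $y^k$ be any totally mixed profiles with $y_j^k/x_j^k\to1$ for all $j$. Form $v^k$ by shifting the payoffs of each player with $\varphi_i=0$ by $-f_i(y^k)$. By (7), $v^k\to v$, and for large $k$:

(∗) At $y^k$ in the game $v^k$, players with $\varphi_i=0$ are indifferent, and every other player has her used strategy as her unique best reply.

**Claim 1.** *If $a\succ a'$ and $a$ is unused, then $a'$ is unused and its owner $j$ has $\varphi_j\ne0$.*

Otherwise $a'$ is a best reply in (∗). Since $v^k$ has the same relation $\succ$ as $v$, the strategy $a$ is then a unique best reply. By (∗) it is used, a contradiction.

**Claim 2.** *If $i\ne j$, $\mathrm{In}_i\succ\mathrm{In}_j$ and $\mathrm{In}_i$ is unused, then $\liminf x_i^k/x_j^k\ge1$.*

We have $\varphi_i\le0$, and $\varphi_j<0$ by Claim 1. Shift $i$'s payoffs down by a fixed amount small enough to stay in $\mathcal V$ and leave $\succ$ unchanged. Mark the resulting objects with primes.

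By Lemma 1(i), $K_j(x^k)$ is approached by points $y\in(0,1)^{N_j}$ with $U_j(y)>0$. Extend such a point to $(0,1)^I$, taking the other coordinates arbitrarily close to those of $x^k$. Compatibility gives $U_i'(y)>0$. Hence $K_i'(x^k)\le K_j(x^k)$. The function $\log(HK)/K$ is decreasing in $K$ where $HK>e$, so Lemma 4(i) and Theorem 1(b) give
$$x_i^k\ge R_i'(x^k)\sim\frac{\log(HK_i')}{TK_i'}\ge\frac{\log(HK_j)}{TK_j}\sim x_j^k.$$
This proves Claim 2.

For each unused strategy $a$, define
$$\epsilon^k(a)=\max\Big(\big\{\tfrac1k\min_jx_j^k\big\}\cup\big\{x_j^k:a=\mathrm{In}_j\text{ or }a\succ\mathrm{In}_j\big\}\Big).$$
These numbers tend to zero by Claim 1. Let $t_k$ be the maximum of these numbers and $1/k$, and put $\epsilon^k(a)=t_k$ for every used $a$. Transitivity and Claim 1 show that $\epsilon^k$ respects $\succ$.

Now let $y^k$ give each unused strategy $a$ probability exactly $\epsilon^k(a)$, and let $y_j^k=x_j^k$ if $0<x_j^*<1$. By Claim 2, $y_j^k/x_j^k\to1$ for every $j$. By (∗), $y^k$ is an $\epsilon^k$-equilibrium of the corresponding game $v^k$ for large $k$.

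Since $(v^k,t_k,y^k)\to(v,0,x^*)$, alternative (E) fails for the relation $\succ$ and every rational ball containing $x^*$. By (S), each such ball contains $\epsilon$-equilibria of $v$ itself, with $\epsilon$ arbitrarily small and respecting $\succ$. So $x^*$ is a strong PCE. ∎

### B.3 Proof of Theorem 3

Fix a balanced sequence. Let $\Phi_i(x;\zeta)$ be the right side of (1) at $T=T_k$ when $i$'s payoffs are shifted by $\zeta$. Take any $\eta>0$ with $v+[-\eta,\eta]^I\subset\mathcal V$.

The divergences $K_i$ are uniformly bounded over these games and all profiles. Together with Theorem 1(a), this gives $c_0>0$ such that, for large $k$, the set
$$X_k=\{x:x_j\ge c_0(\log T)/T\text{ for all }j\}$$
contains all steady states of $v$ and all solutions of (1) for these games.

**Lemma 6.** *There is $\lambda\in(0,1)$ such that the following holds for all large $k$. If $x\in X_k$ and the profile $y$ satisfies $|y_j-x_j|\le\lambda x_j$ for all $j$, then for every $i$:*

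*(i) $R_i(y)\le\Phi_i(x;\eta)$;*

*(ii) $R_i(y)\ge\Phi_i(x;-\eta)$, unless $f_i(y)>\eta/2$.*

*Proof.* Otherwise one of the two statements fails for a fixed $i$ along a subsequence with $y_j/x_j\to1$ for all $j$. Write $s=s_i(x)$. We may assume that $s\to\sigma$, that $(x_j/s)_{j\in N_i}\to q$, and, by (7), that $f_i(x)$ and $f_i(y)$ have a common limit $\varphi$. Balance gives $Hs\to\infty$ and $\log(Hs)\sim\log(Ts)$.

For (i), if $\varphi>-\eta$, then eventually $\Phi_i(x;\eta)=1$. If $\varphi\le-\eta$, Theorem 1(b) gives $R_i(y)\sim\Psi(Ts\kappa)$, where $\kappa=\kappa(\sigma,q)$. By Lemma 1(iii) there is $\kappa'\in(0,\kappa)$ such that eventually
$$\Phi_i(x;\eta)\ge\Psi(Ts\kappa')\sim(\kappa/\kappa')\Psi(Ts\kappa).$$
So (i) holds eventually.

For (ii), we may assume $\varphi\le\eta/2$. Let $\kappa_1$ and $\kappa_2$ be the values of $\kappa(\sigma,q)$ after shifts by $-3\eta/4$ and $-\eta$. Lemma 1 gives $0<\kappa_1<\kappa_2$. By Lemma 4(i) and Theorem 1(b), $R_i(y)\ge(1-o(1))\Psi(Ts\kappa_1)$, whereas $\Phi_i(x;-\eta)\sim\Psi(Ts\kappa_2)$. So (ii) also holds eventually, a contradiction. ∎

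For each rational ball $B$, the set of $(v',t,x)$ such that $x\in B$ solves (1) for the game $v'$ with $T=1/t$ is definable. Assume that Lemma 5 applies to all these sets at $v$. Given $B$, choose $\eta$ so that $v+[-\eta,\eta]^I$ lies in the neighborhood $V$ that the lemma provides.

**Every accumulation point of steady states is a divergence equilibrium.** Let steady states $x^k$ converge to $x^*\in B$ along a subsequence, with $f_i(x^k)\to\varphi_i$. Form $\tilde x^k\in X_k$ by raising to 1 each coordinate with $\varphi_i>0$. By Theorem 1(c), $\tilde x_j^k/x_j^k\to1$ for all $j$.

If $\varphi_i>0$, then (7) gives $\Phi_i(\tilde x^k;0)=1=\tilde x_i^k$ for large $k$. If $\varphi_i\le0$, Lemma 6 with $(x,y)=(\tilde x^k,x^k)$ gives
$$\Phi_i(\tilde x^k;-\eta)\le\tilde x_i^k\le\Phi_i(\tilde x^k;\eta).$$
By Lemma 1(iv), some shift in $[-\eta,\eta]$ makes $i$'s equation hold exactly. So $\tilde x^k\in B$ solves (1) for a game in $V$, and (E) fails. By (S), $B$ contains solutions for $v$ at all large $T$. Since $B$ was any rational ball containing $x^*$, the profile $x^*$ is a divergence equilibrium.

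**Every divergence equilibrium is a limit of steady states.** We use the Poincaré–Miranda theorem: a continuous map from a box in $\mathbb R^m$ to $\mathbb R^m$ has a zero if its $i$th component has weakly opposite signs on the two faces orthogonal to the $i$th axis, for every $i$.

Let $x^*\in B$ be a divergence equilibrium. Then (E) fails, so (S) holds. For large $k$ we obtain a solution $\xi(\zeta)\in B$ of (1) for the game $v+\zeta$, continuous in $\zeta\in[-\eta,\eta]^I$. Define
$$y_i(\zeta)=\Big(1-\frac\lambda\eta\max\{-\zeta_i,0\}\Big)\xi_i(\zeta),$$
and apply Lemma 6 to the pair $(\xi(\zeta),y(\zeta))$.

- On the face $\zeta_i=\eta$, we have $y_i=\Phi_i(\xi;\eta)\ge R_i(y)$.
- On the face $\zeta_i=-\eta$, we have $y_i=(1-\lambda)\Phi_i(\xi;-\eta)$. If $f_i(y)\le\eta/2$, then $R_i(y)\ge y_i$ by Lemma 6(ii). Otherwise $R_i(y)\ge1-\lambda\ge y_i$ for large $k$. This last bound is uniform in $\zeta$, because Theorem 1(c) holds along every sequence.

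Hence $y(\zeta)=R(y(\zeta))$ for some $\zeta$. So for every large $k$ there is a steady state within distance $\lambda I$ of $B$. Both $\lambda$ and the radius of $B$ can be taken arbitrarily small.

The two inclusions give Hausdorff convergence, because $[0,1]^I$ is compact and steady states exist. ∎

### B.4 Proof of Proposition 1

For small $t>0$, assign probability $3t$ to $\mathrm{In}_1$ and to every strategy $a\succ\mathrm{In}_1$ that the profile does not use. Assign probability $t$ to the other unused strategies. These include $\mathrm{In}_2$, since $\mathrm{In}_2\not\succ\mathrm{In}_1$. At the resulting profile each used strategy is a unique best reply, so no unused strategy ranks above a used one. Take the assigned probabilities as the minimums for unused strategies, and $3t$ as the minimum for used ones. By transitivity these minimums respect $\succ$. Letting $t\to0$ shows that the profile is a strong PCE.

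Now suppose steady states have $x_1,x_2\to0$. At the payoffs of Example 2, both $K_1$ and $K_2$ tend to $\log2$. For nearby payoffs, Theorem 1(b) therefore shows that $x_1/x_2$ converges to a number near 1. So $f_4$ has a positive limit, and parts (a) and (c) of Theorem 1 give $x_4\to1$. ∎

## C The Role of Patience

**Lemma 7.** *Suppose a player has additive payoffs and independent $\mathrm{Beta}(\alpha_j,\beta_j)$ priors. Suppose that for some integer $m\ge1$,*
$$\sum_jv_j\alpha_j+(m-1)\max_jv_j<0.$$
*Then there is $C$ such that, for all $(\delta,\gamma)$, she stays out after any $n\ge CH$ observations that contain fewer than $m$ entries in total.*

*Proof.* There are finitely many vectors of entry counts $(e_j)$ with $\sum_je_j<m$. Fix one. As $n\to\infty$, the posterior law of $ny$ converges, together with all its moments, to that of a vector $Z$ of independent $\mathrm{Gamma}(\alpha_j+e_j,1)$ variables.

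By hypothesis $\mathbb EU(Z)<0$. So we can choose $b$, and then $C$, such that
$$\mathbb E\Big[U^+(Z)\Big(1+\frac{|Z|+b}C\Big)\Big]<\mathbb E\big[|U(Z)|\,;\ U(Z)<0,\ |Z|<b\big].$$
The same inequality holds with $ny$ in place of $Z$ for all large $n$. Since $H\ge1$, we may enlarge $C$ so that this covers every $n\ge CH$. Now apply Lemma 3 with $E=\{y:U(y)<0,\ |y|<b/n\}$, using $H/n\le1/C$ and the linearity of $U$. ∎

### C.1 Proof of Theorem 4

Give the pioneers uniform priors. Give the followers independent Beta priors with $(\alpha_1,\alpha_2)=(1,3)$ for player 3 and $(3,1)$ for player 4. For payoffs near those of Example 2, Lemma 7 applies to both followers with $m=1$.

On $[0,1/4]^2$, both pioneers have $U_i\le-1/4$. By Theorem 1(b), their responses are uniformly at most $C(\log H)/T$ there for large $k$. Brouwer's theorem gives a fixed point of their responses with $x_1,x_2\le C(\log H)/T$. Adding the followers' responses completes it to a steady state.

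Let $n=\lceil CH\rceil$, with $C$ from Lemma 7. Since $H\log H/T$ is bounded, the probability that a follower sees no entry in $n$ periods is bounded away from zero. In that event $\tau\le n$. Also $H/T\to0$, so $\gamma^n\to1$. Hence $1-x_i=\mathbb E\gamma^{\tau_i}$ is bounded away from zero for $i=3,4$.

At any accumulation point, neither follower enters for sure. As noted in Example 2, such a profile is not perfect. ∎

### C.2 Proof of Proposition 2

Choose $m$ with $\theta(2m-1)<m-1$. Give each player independent Beta priors with a large parameter $\alpha_j$ for some partner with $v_{ij}<0$, so that Lemma 7 applies. Let $n=\lceil CH\rceil$.

An agent has $\tau\le n$ unless she sees at least $m$ entries in her first $n$ periods. So on $[0,2n/T]^I$,
$$R_i(x)\le\frac nT+\Big(\frac{2In^2}T\Big)^m.$$
For large $T$ this is at most $2n/T$, because $n^{2m-1}=o(T^{m-1})$. Brouwer's theorem gives a steady state in this cube, and $n/T\to0$. ∎

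### C.3 Proof of Proposition 3

On each side, type 1's payoffs are type 2's shifted by 5. Let $x_1$ and $x_2$ denote the entry probabilities of the two types on one side.

(a) By Theorem 1(a), $Hs_i\to\infty$ for every player. Pass to a subsequence along which each $f_i$ has a limit $\varphi_i$. If $\varphi_1>0$, then $x_1\to1$. Otherwise $\varphi_2<0$. By Lemma 4(i), $x_1$ is then at least the response of an agent with type 1's prior and type 2's payoffs. By Theorem 1(b), that response is asymptotic to $x_2$.

So $\liminf x_1/x_2\ge1$ on both sides. Every player therefore has $\varphi_i\ge(11-9)/2>0$, and Theorem 1(c) applies.

(b) With common priors, Lemma 4(i) gives $x_1\ge x_2$ on both sides. So $f_i\ge1$ for every player. Pass to a subsequence along which each $Hs_i$ either diverges or stays bounded.

If $Hs_i$ diverges, then $x_i\to1$. If it stays bounded, then with probability bounded away from zero the agent sees no entry in her first $\lfloor cH\rfloor$ periods, and by Lemma 4(ii) she enters throughout them. In both cases $x_i\ge cH/T$. Hence every player $j$ has $Hs_j\ge cH^2/T\to\infty$, and Theorem 1(c) gives $x_j\to1$.

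(c) Both types lose from a link to type 2. So the proof of Proposition 2 can use the same prior for all four players.

(d) Consider profiles in which both sides play $(x_1,x_2)=(rs,(1-r)s)$, with $r\in[0.85,0.95]$ and $s\in[T^{-2/3},T^{-1/3}]$. Then $f_1=16-20r$ and $f_2=11-20r$ are both at most $-1$.

For $q=(r,1-r)$ and $z=t(r',1-r')$, we have $D_0(q\|z)=\mathrm{kl}(r,r')+t-1-\log t$. So $\kappa(0,q)$ equals $\mathrm{kl}(r,0.8)$ for type 1 and $\mathrm{kl}(r,0.55)$ for type 2. By Theorem 1(b), uniformly on the rectangle,
$$R_1\sim\frac{\log(Ts)}{Ts\,\mathrm{kl}(r,0.8)},\qquad R_2\sim\frac{\log(Ts)}{Ts\,\mathrm{kl}(r,0.55)}.$$

For large $T$, the difference $R_1+R_2-s$ is positive at $s=T^{-2/3}$ and negative at $s=T^{-1/3}$. The limit of $R_1/(R_1+R_2)$ exceeds $0.95$ at $r=0.85$, and is below $0.82$ at $r=0.95$. The Poincaré–Miranda theorem gives a point with $R_1+R_2=s$ and $R_1/(R_1+R_2)=r$, which is a steady state.

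The first of these equations shows that $Ts^2$ is of order $\log T$. The second gives the stated equation for $r$ in the limit. ∎
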